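# Robust Witnesses under Adversarial Injections: A Strict Hierarchy with a Single Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In the adversarial injection model, a learner predicts or abstains on an i.i.d. stream into which an adaptive adversary inserts correctly labeled points. Edelman and Goel (2026) showed that a class is learnable without knowledge of the distribution if it has a *resilient score*, a suitable function of $k$ labeled examples and a version space. Their error bound, $\tilde O(T^{1-1/(k+1)})$, deteriorates with the arity $k$. We ask whether large arity is ever needed, and whether it makes learning harder.

We show that the arities form a strict hierarchy, already at VC dimension $2$. The hierarchy has no effect on the worst-case exponent: every class with a resilient score is learnable with error $O(\sqrt{T\log T})$. This includes classes that meet the hypotheses of neither known general $\tilde O(\sqrt T)$ theorem for adaptive adversaries. For inference dimension $k$, we improve $\tilde O(T^{1-1/k})$ to $\tilde O(\sqrt{kT})$ and prove that this is optimal in both parameters, up to logarithms.

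## 1 Introduction

A learner facing a partly adversarial stream cannot hope to be right on every point, but it can decline to answer. In the injection model of Goel et al. (2023), each instance is either drawn from an unknown distribution $\mathcal D$ or chosen by an adversary. All labels come from one target concept. The *combined error* counts wrong predictions on all rounds and abstentions on i.i.d. rounds. The learner is never told which rounds are which.

Edelman and Goel (2026) proved that combined error $\Omega(\sqrt T)$ can be forced at VC dimension $1$. They also gave a general source of upper bounds. Suppose every large enough sample contains a point $x$ and a set $U$ of $k$ other points such that mislabeling $x$ would lower a bounded score attached to $U$, whatever else has been observed. Summing this score over the $k$-subsets of the history gives a learner with error $\tilde O(T^{1-1/(k+1)})$. We call $k$ the *arity* of the score. Their scores have arity $1$ for VC-1 classes and rectangles, arity $2$ for halfplanes, and arity $k-1$ for inference dimension $k$.

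The upper and lower bounds meet only at arity $1$. Perhaps every score can be replaced by one of arity $1$. Perhaps instead the exponents $1/2,2/3,3/4,\dots$ describe increasingly hard problems. This leads to our question:

> *Does a class ever need witnesses of large arity, and if it does, is it harder to learn?*

### 1.1 Our contributions

**A strict hierarchy at VC dimension 2.** Every VC-1 class has a score of arity $1$. One dimension higher, every arity occurs.

**Theorem 1.1 (Hierarchy, informal).** *For every $k\ge2$, some class of VC dimension $2$ has a resilient score of arity $k$ and none of smaller arity.*

The proof uses an exact combinatorial criterion for the existence of a resilient score.

**One exponent for all arities.** We give each tuple its own weight, which grows whenever that tuple could have prevented an abstention. This moves the arity from the exponent into the constant.

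**Theorem 1.2 (Resilient scores, informal).** *Every class with a resilient score has a deterministic learner with expected combined error $O(\sqrt{T\log T})$ against adaptive adversaries.*

The exponent is optimal, because the hard VC-1 class of Edelman and Goel has a resilient score.

**The optimal rate for inference dimension.** Here we also determine the dependence on the dimension.

**Theorem 1.3 (Inference dimension, informal).** *For $T\ge k\ge6$, the worst-case optimal error over classes of inference dimension at most $k$ is $\tilde\Theta(\sqrt{kT})$.*

For linear threshold functions on $\{0,1\}^d$ this gives error $\tilde O(\sqrt{dT})$ for every $T$. The earlier adaptive bounds we know for this class are vacuous until $T$ is of order $d^2$.

### 1.2 Related Work

**Adversarial injections.** Yu and Blanchard (2026) showed that all VC classes are learnable against oblivious adversaries, and Blanchard et al. (2026) obtained the optimal $O(\sqrt{dT})$ in that setting. Against adaptive adversaries, we know of two general $\tilde O(\sqrt T)$ theorems. That of Blanchard et al. assumes bounded reduction dimension. That of Montasser (2026) assumes bounded bracketing numbers, with brackets of bounded VC dimension. A resilient score implies neither assumption (Theorem 3.1).

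**Experts and compression.** Our learner combines predictors that may stay silent, as in Freund et al. (1997). Its update is a slowed version of the one for online set cover (Alon et al., 2009). Yu and Blanchard index experts by guesses of clean rounds, and Blanchard et al. aggregate such experts with multiplicative weights that reward predicting. We do not claim the aggregation idea as new. Our contribution there is to extract suitable experts from an arbitrary resilient score and to bound abstentions without uniform convergence over version spaces. The analysis uses the minimax sparsification of Moran and Yehudayoff (2016) and the compression bound of Littlestone and Warmuth (1986).

**Inference and combinatorial constructions.** Inference dimension, and the leave-one-out argument behind our coverage condition, are due to Kane et al. (2017). The hierarchy is built from the highly acyclic groups of Otto (2012). Projective planes as an obstruction to bracketing appear in Braverman et al. (2021).

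## 2 Preliminaries

**Notation.** Let $\mathcal C\subseteq\{\pm1\}^{\mathcal X}$. For a set $S$ of labeled examples, $\mathcal V(S)$ is the set of concepts consistent with $S$. For $V\subseteq\mathcal C$, put $V_{x\to y}=\{h\in V:h(x)=y\}$. Logarithms are natural and $T\ge3$. In formal statements, implied constants are absolute.

### 2.1 Adversarial injection model

The adversary fixes a distribution $\mathcal D$ and a target $h^\star\in\mathcal C$, both hidden. On round $t\le T$, knowing the past, it either requests a fresh draw $x_t\sim\mathcal D$ or injects an arbitrary $x_t$. The learner sees $x_t$, outputs a label or $\perp$, and then sees $y_t=h^\star(x_t)$. We write $S_t$ for the first $t$ labeled examples and $V_t=\mathcal V(S_t)$.

**Objective.** Let $\mathrm{err}_{\rm mis}$ count wrong predictions, and let $\mathrm{err}_{\rm abs}$ count abstentions on i.i.d. rounds. Their sum is $\mathrm{err}_T$. As usual, we assume these quantities are measurable.

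### 2.2 Resilient scores

**Definition 2.1 (Edelman and Goel, 2026).** Let $f(U;V)\in[0,c]$ be defined for sets $U$ of $k$ labeled examples and version spaces $V$. It is an *$(m,c,k)$-resilient score* if the following hold.

1. *Monotonicity.* If $V$ is consistent with $U$, and $(x,y)$ is realizable together with $U$ in $V$, then $f(U;V_{x\to y})\le f(U;V)$.
2. *Robustness.* For each $h\in\mathcal C$ and each set $M$ of $m$ examples labeled by $h$, there are a $k$-set $U\subseteq M$ and $(x,y)\in M\setminus U$ with this property. Let $A\supseteq M\setminus(U\cup\{(x,y)\})$ be labeled by $h$, and put $V=\mathcal V(A)$. Then either $f(U;V)-f(U;V_{x\to-y})\ge1$, or no concept in $V_{x\to-y}$ is consistent with $U$.

## 3 The limits of small witnesses

We first show that arity cannot be reduced, even for classes of small VC dimension.

**Theorem 3.1 (A hierarchy of VC-2 classes).** *For each $k\ge2$ there is a class $\mathcal C_k$ of VC dimension $2$ on a countable domain such that:*

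1. *$\mathcal C_k$ has a $(k+3,4,k)$-resilient score.*
2. *$\mathcal C_k$ has no $(m,c,k')$-resilient score with $k'<k$, for any $m$ and $c$.*
3. *Its Littlestone dimension, certificate dimension, $1$-reduction dimension and worst-case $\frac12$-bracketing number are all infinite.*

Thus no choice of score brings the exponent in the bound of Edelman and Goel below $1-1/(k+1)$ for $\mathcal C_k$. The two adaptive theorems of Section 1.2 do not apply to it.

To reason about all scores at once, we replace them by a combinatorial object.

**Definition 3.2 (Witness rules and chains).** An *$(m,k)$-witness rule* takes a concept $h$ and an $m$-set $M$ labeled by $h$. It returns a $k$-set $U\subseteq M$ and a point $x$ of $M\setminus U$, called the witness.

A *$U$-chain of length $L$* consists of concepts $h_0,\dots,h_L$ consistent with $U$ and sets $M_0,\dots,M_{L-1}$ such that, for each $l<L$:

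- the rule maps $(h_l,M_l)$ to $(U,x_l)$ for some $x_l$;
- every $h_{l'}$ with $l'>l$ disagrees with the labels of $M_l$ exactly at $x_l$.

**Lemma 3.3.** *A class has an $(m,c,k)$-resilient score if and only if it has an $(m,k)$-witness rule whose chains all have length at most $c$.*

**Proof sketch for Theorem 3.1.** Concepts are indexed by a finite group, and each has $m$ designated negative points. A witness rule must choose among them a witness index $i$ and a set $J$ of supporting indices.

For each choice with $|J|<k$, we partition the concepts into long ordered *tracks*. Along a track, the points indexed by $J$ stay fixed, while the points indexed by $i$ behave like thresholds. Whatever a rule of arity below $k$ does, its most frequent choice occurs often on some track of that type. This produces a long chain.

We choose the group so that tracks fit together locally as they would in a free product. Two common positive points then confine a set of concepts to one track, which keeps the VC dimension at $2$. Since a track holds at most $k-1$ points fixed, $k$ supporting points suffice to stop every chain. Appendix A gives the full proof.

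## 4 A Weighted Framework for Learning

If $n$ of the $T$ rounds are i.i.d., only about an $(n/T)^k$ fraction of the $k$-tuples consist of i.i.d. points. The analysis of an unweighted potential pays polynomially for this fraction. With adaptive weights we pay for its logarithm.

An *expert* is a deterministic online rule that outputs a label or $\perp$ on each round. It is *awake* when it outputs a label. A *window* is a tuple in $\mathcal X^s$, with repetitions allowed.

**Definition 4.1 (Guard system).** An *$(s,q,c,N)$-guard system* for $\mathcal C$ consists of at most $N$ experts and, for each $h\in\mathcal C$, a relation "$W$ guards $x$" between windows and points. It must satisfy three conditions.

1. *Few mistakes.* Each expert makes at most $c$ mistakes on any realizable stream.
2. *Coverage.* In any sequence of $s+1$ points, at least half of the entries are guarded by the window formed by the other entries.
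3. *Persistence.* Fix a stream labeled by $h$ and rounds $t_1,\dots,t_s$. There is a set of at most $q$ experts such that, whenever $t>\max_it_i$ and $(x_{t_1},\dots,x_{t_s})$ guards $x_t$, one of them is awake on round $t$.

The guard relation depends on the target and is used only in the analysis.

> **Algorithm 1: Weighted Witness Learner**
>
> **Input:** at most $N$ experts and a rate $\varepsilon\in(0,1]$.
>
> Give each expert weight $1/N$. On each round:
> 1. If the awake experts have total weight at least $1$, predict their weighted majority label.
> 2. Otherwise abstain, and multiply the weight of each awake expert by $1+\varepsilon$.

**Theorem 4.2.** *With an $(s,q,c,N)$-guard system, Algorithm 1 satisfies, against every adaptive adversary,*

$$\mathrm{err}_{\rm mis}\le2c(1+\varepsilon T),\qquad \mathbb E[\mathrm{err}_{\rm abs}]\le8q\Big(1+\frac{2\log N}{\varepsilon}\Big)+O\big(T^{1/3}(s\log^2T)^{2/3}\big).$$

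*For $c\ge1$, $N\ge3$ and a suitable $\varepsilon$,*

$$\mathbb E[\mathrm{err}_T]=O\Big(\sqrt{cqT\log N}+T^{1/3}(s\log^2T)^{2/3}\Big).$$

The last term is at most $\sqrt{sT\log T}$ when $T\ge s\log^5T$. It is $\tilde O(\sqrt{sT})$ whenever $s=O(T)$.

### 4.1 Proof Sketch for Theorem 4.2

**Bounding $\mathrm{err}_{\rm mis}$.** An abstention adds less than $\varepsilon$ to the total weight. Each mistake of the learner is shared by experts of weight at least $1/2$, and each expert shares at most $c$ mistakes.

**Bounding $\mathbb E[\mathrm{err}_{\rm abs}]$.** An expert can be awake on only $O(\log N/\varepsilon)$ abstentions before its own weight reaches $1$. By coverage and the minimax theorem, there is a short list of windows of early i.i.d. points such that each early i.i.d. point is guarded by a quarter of the list. A compression argument extends this to most later i.i.d. points. Persistence then lets us charge each abstention on such a point to a quarter of the windows, so the length of the list cancels.

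The list contains no injected points. The bound therefore holds even if the adversary, after fixing the target, sees all i.i.d. draws in advance.

**Choosing $\varepsilon$.** We balance $c\varepsilon T$ against $q\log N/\varepsilon$. Appendix B gives the details.

### 4.2 Resilient scores of any arity

A resilient score turns each $k$-set $U$ of past examples into an expert. The expert predicts a label whenever the opposite label would lower $f(U;\cdot)$ by at least $1$, so it errs at most $c$ times. Robustness supplies coverage and persistence.

**Theorem 4.3.** *Let $\mathcal C$ have an $(m,c,k)$-resilient score with $c,k\ge1$. For $T\ge m\log^5T$, a deterministic learner achieves*

$$\mathbb E[\mathrm{err}_T]=O\left(\sqrt{ck\binom{2m}{k}\,T\log T}\right).$$

In particular, every class $\mathcal C_k$ of Theorem 3.1 is learnable with error $O_k(\sqrt{T\log T})$.

## 5 New Bounds: Inference Dimension and Certificate Dimension

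When a score comes from certificates, we can use one expert for each possible certificate value. The number of values then enters only through its logarithm.

**Definition 5.1 (Inference dimension; Kane et al., 2017).** Fix for each $h\in\mathcal C$ a real function $f_h$ with $h(x)=+1$ exactly when $f_h(x)\ge0$. The *transcript* of $h$ on a tuple $W$ records its labels and all comparisons between values of $f_h$ on $W$. We say $W$ *infers* $x$ under $h$ if every concept with the same transcript on $W$ agrees with $h$ at $x$. The *inference dimension* is the least $k$ such that, under every $h$, every $k$-set contains a point inferred by the others.

**Theorem 5.2.** *If $\mathcal C$ has inference dimension at most $k$, a deterministic learner achieves $\mathbb E[\mathrm{err}_T]=\tilde O(\sqrt{kT})$. For $T\ge k\log^5T$, the bound is $O(\sqrt{kT\log T})$.*

*Conversely, for each $k\ge6$ there is a class of inference dimension at most $k$ on which, for every $T\ge k$, every learner has expected error $\Omega(\sqrt{kT})$ against some oblivious adversary.*

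The lower bound runs $\Theta(k)$ copies of the tree construction of Edelman and Goel in parallel. Blanchard et al. (2026) prove the analogous bound for VC dimension. What we add is a representation with small inference dimension.

**Boolean threshold functions.** Kane et al. showed that linear threshold functions on $\{0,1\}^d$ have inference dimension $O(d\log d)$.

**Corollary 5.3.** *Linear threshold functions on $\{0,1\}^d$ are learnable against adaptive adversaries with expected combined error $\tilde O(\sqrt{dT})$, for all $T$.*

For comparison, the halving algorithm gives $O(d^2)$. The halfspace bounds of Montasser and of Blanchard et al. have additive terms $\tilde O(d^2)$ and $\tilde O(d^5)$, respectively. Up to logarithms, Corollary 5.3 improves on all three for $d\ll T\ll d^3$.

**Certificate dimension.** Following Edelman and Goel, a class has *certificate dimension $k$ with parameters $(m,n)$* if there is a map $\sigma(h,U)$, defined for $(k-1)$-sets $U$ and taking at most $n$ values, with the following property. Each $m$-set $M$ labeled by $h$ contains a $(k-1)$-set $U$ and an example $(x,y)\notin U$ such that every $h'\in\mathcal V(M\setminus\{(x,y)\})$ with $\sigma(h',U)=\sigma(h,U)$ has $h'(x)=y$.

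**Theorem 5.4.** *For such a class, with $k\ge2$ and $T\ge m\log^5T$, a deterministic learner achieves*

$$\mathbb E[\mathrm{err}_T]=O\left(\sqrt{\binom{2m}{k-1}\,T\,(k\log T+\log n)}\right).$$

## 6 Discussion

Arity separates concept classes, even within VC dimension $2$, but it does not change the worst-case exponent of the combined error. Three questions remain.

**The last logarithm.** Our upper and lower bounds differ by $\sqrt{\log T}$ for large $T$. For oblivious adversaries, Blanchard et al. remove this factor on all VC classes. We do not know whether an adaptive adversary can force it on a class with a resilient score.

**The unweighted learner.** Theorem 3.1 limits the guarantee that the unweighted potential can be given through resilience. It is not a lower bound on the actual error of that learner under every score.

**Computation.** Theorem 4.3 maintains $T^k$ weights, so arity still appears in the exponent of the running time. It would be interesting to know whether this can be avoided given oracle access to the score.

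## A Proofs for Section 3

### A.1 Proof of Lemma 3.3

Given a score $f$, let the rule return the pair supplied by robustness. Consider a $U$-chain of length $L\ge1$, and let $y_l=h_l(x_l)$. Put $M_l'=M_l\setminus\{(x_l,y_l)\}$ for $l<L$, and $M'_L=\emptyset$. Define

$$A_0=M_0',\qquad A_{l+1}=A_l\cup\{(x_l,-y_l)\}\cup M'_{l+1}.$$

Each $A_l$ contains $U$ and is consistent with $h_l,\dots,h_L$. In particular, $h_{l+1}$ realizes $U$ in $\mathcal V(A_l)_{x_l\to-y_l}$. Robustness and then monotonicity give

$$f(U;\mathcal V(A_l))\ge1+f(U;\mathcal V(A_l)_{x_l\to-y_l})\ge1+f(U;\mathcal V(A_{l+1})).$$

Hence $L\le c$.

Conversely, given a rule, let $f(U;V)$ be the greatest length of a $U$-chain whose concepts lie in $V$, or $0$ if there is none. This function is monotone and at most $c$. Suppose the rule maps $(h,M)$ to $(U,x)$, and let $y=h(x)$ and $V=\mathcal V(A)$ be as in Definition 2.1.

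If $U$ is realizable in $V_{x\to-y}$, take a longest $U$-chain there, possibly of length $0$. Its concepts are consistent with $A\cup U$, so they disagree with $M$ exactly at $x$. Prepending $(h,M)$ gives a longer chain in $V$. This proves robustness. ∎

### A.2 Finite groups whose short relations are free

For a group $G$ with generating set $E$ and $\alpha\subseteq E$, let $G[\alpha]$ be the subgroup generated by $\alpha$. We use the existence of finite $K$-acyclic groups.

**Theorem A.1 (Otto, 2012).** *For every finite set $E$ and every $K$, there is a finite group $G$, generated by $E$ as a set of distinct involutions, with two properties.*

1. *$G[\alpha]\cap G[\beta]=G[\alpha\cap\beta]$ for all $\alpha,\beta\subseteq E$.*
2. *If $3\le n\le K$, $g_t\in G[\alpha_t]$ and $g_1\cdots g_n=1$, then $g_t\in G[\alpha_{t-1}\cap\alpha_t]\,G[\alpha_t\cap\alpha_{t+1}]$ for some $t$, with indices modulo $n$.*

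Take $K=6$. Let $F$ be the free product of copies of $\mathbb Z/2$ indexed by $E$. A *lift* of $g\in G$ is a preimage under the natural map $F\to G$.

**Lemma A.2.** *If $2\le n\le6$, $g_t\in G[\alpha_t]$ and $g_1\cdots g_n=1$, then there are lifts $\tilde g_t\in F[\alpha_t]$ with $\tilde g_1\cdots\tilde g_n=1$.*

*Proof.* For $n=2$, lift $g_1$ to $F[\alpha_1\cap\alpha_2]$ and take its inverse for $g_2$.

For $n\ge3$, rotate the relation so that $g_2=ab$ with $a\in G[\alpha_1\cap\alpha_2]$ and $b\in G[\alpha_2\cap\alpha_3]$. By induction, the shorter relation $(g_1a)(bg_3)g_4\cdots g_n=1$ has lifts $w_1,w_3,\tilde g_4,\dots,\tilde g_n$. Choose lifts $\tilde a\in F[\alpha_1\cap\alpha_2]$ and $\tilde b\in F[\alpha_2\cap\alpha_3]$. Put $\tilde g_1=w_1\tilde a^{-1}$, $\tilde g_2=\tilde a\tilde b$ and $\tilde g_3=\tilde b^{-1}w_3$. ∎

### A.3 The construction

The class $\mathcal C_k$ is a union of finite *components* on disjoint domains. Each concept is negative outside its own component.

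**Group components.** There is one for each pair $m,r\ge1$. A *type* is a pair $\tau=(i,J)$ with $i\in[m]$, $J\subseteq[m]\setminus\{i\}$ and $|J|\le k-1$. Let $\mathcal T$ be the set of types, and take $G$ from Theorem A.1 with $E=\mathcal T\times[r]$. Put

$$A_\tau=G[\{\tau\}\times[r]],\qquad B_j=\big\langle A_{(i,J)}:j\in J\big\rangle.$$

The points are the tagged cosets $x_j(g)=(j,gB_j)$, for $j\in[m]$ and $g\in G$.

A *track* of type $\tau$ is a coset $gA_\tau$, tagged with $\tau$ and given an arbitrary linear order. The tracks of one type partition $G$, and each has more than $r$ elements. For a track $\ell$ of type $(i,J)$:

- its *step points* are the points $x_i(g)$ with $g\in\ell$;
- its *anchors* are the points $x_j(g)$ with $j\in J$ and $g\in\ell$.

Since $A_{(i,J)}\subseteq B_j$ for $j\in J$, the anchors do not depend on $g\in\ell$. There are at most $k-1$ of them.

There is one concept $h_g$ for each $g\in G$. It is positive on $x$ exactly when $x=x_i(g')$ for some $g'$ preceding $g$ on a track of some type $(i,J)$. A point is *near* $g$ if it is a step point of a track through $g$. All positive points of $h_g$, and all points $x_j(g)$, are near $g$.

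**Auxiliary components.** For each prime $p$, take the projective plane of order $p$, with the indicators of its lines as concepts. For each $n$, take the domain $[n]\cup\{z_S:S\subseteq[n]\}$, with the indicators of the pairs $\{z_S,i\}$, $i\in S$, as concepts. In these components, distinct concepts share at most one positive point. We regard no point as near an auxiliary concept.

**Lemma A.3.** *The following hold in each group component.*

1. *Let $\ell_1,\ell_2$ be tracks through $g$ whose types have the same first entry $i$. If $g_1\in\ell_1$, $g_2\in\ell_2$ and $x_i(g_1)=x_i(g_2)$, then $g_1=g_2$. If also $g_1\ne g$, then $\ell_1=\ell_2$.*
2. *A point near two distinct elements of a track is a step point or an anchor of that track.*
3. *If $g\ne g'$ and $h_g,h_{g'}$ share positive points $x\ne x'$, then $g,g'$ lie on a track having both $x$ and $x'$ as step points.*

*Proof.* The group $F$ is the free product of the groups $\tilde A_\tau=F[\{\tau\}\times[r]]$. Each element has a unique normal form as a product of nontrivial *syllables* from these groups, with adjacent syllables of different types. Let $\tilde B_j$ be generated by the $\tilde A_{(i,J)}$ with $j\in J$. Its elements have syllables of those types only. In particular, they have no syllable whose type has first entry $j$.

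(1) Write $g_1=ga_1$ and $g_2=ga_2$. Then $a_1^{-1}a_2\in B_i$. Lemma A.2 gives lifts with $\tilde a_1^{-1}\tilde a_2\in\tilde B_i$, which forces $\tilde a_1=\tilde a_2$. So $a_1=a_2$. If $a_1\ne1$, the common lift is nontrivial and determines the type.

(2) Let the two elements be $g$ and $ga$, where $1\ne a\in A_\tau$ and $\tau=(i,J)$. Write the point as $x_j(ga_1)=x_j(gaa_2)$, where $a_t\in A_{\tau_t}$ and $\tau_t$ has first entry $j$. If $\tau_1$ or $\tau_2$ equals $\tau$, it is a step point.

Otherwise, lift to get $\tilde a_1^{-1}\tilde a\tilde a_2\in\tilde B_j$. Since $\tilde a\ne1$, this word is in normal form once trivial factors are deleted. Hence $\tilde a_1=1$ and $j\in J$, so the point is an anchor.

(3) Write $x=x_j(ga_1)=x_j(g'a_2)$ and $x'=x_{j'}(ga_3)=x_{j'}(g'a_4)$, with $1\ne a_t\in A_{\tau_t}$. Here $\tau_1,\tau_2$ have first entry $j$, and $\tau_3,\tau_4$ have first entry $j'$. For some $b\in B_j$ and $b'\in B_{j'}$,

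$$g^{-1}g'=a_1ba_2^{-1}=a_3b'a_4^{-1}.$$

This is a relation with six factors. It lifts to $w=\tilde a_1\tilde b\tilde a_2^{-1}=\tilde a_3\tilde b'\tilde a_4^{-1}$, and $w\ne1$.

If $\tilde b=1$ and $\tau_1=\tau_2$, then $w$ is one syllable of type $\tau_1$. Otherwise it has at least two syllables, and the first is $\tilde a_1$. The same holds for the second expression. If $w$ had at least two syllables, then $\tilde a_1=\tilde a_3$, giving $j=j'$ and $x=x'$. So $w$ is one syllable and $\tau_1=\tau_3$. The track $gA_{\tau_1}$ is as required. ∎

Part 1 has three consequences. First, for $g,g'$ on a track of type $(i,J)$,

$$h_g(x_i(g'))=+1\iff g'\text{ precedes }g\text{ on that track}.\tag{1}$$

In particular $h_g(x_j(g))=-1$ for all $j$, so anchors are negative along their track.

Second, a positive point of $h_g$ is a step point of exactly one track through $g$.

Third, a point near $g$ has a well-defined *height*. Write it as a step point $x_i(g')$ of a track through $g$. Its height is the position of $g'$ on that track minus the position of $g$.

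### A.4 Proof of Theorem 3.1

**VC dimension.** We claim that among any three positive points of a concept $h$, one is *implied*: every concept positive on the other two is positive on it. This is clear in the auxiliary components.

Suppose it fails for $h_g$. For each pair of the three points, some concept is then positive on that pair and negative on the third point. By Lemma A.3(3), this concept lies on a track through $g$ having the pair as step points. Each positive point of $h_g$ determines its track through $g$, so the three tracks coincide. By (1), the concepts on a track have nested sets of positive step points, a contradiction.

Thus no three points are shattered. Two points of a projective plane are shattered, so the VC dimension is $2$.

**Part 1.** We give a $(k+3,k)$-witness rule. If $M$ has three positive points, return an implied one as witness, with any $U$. Otherwise, select $k+1$ negative points of $M$. If one of them is not near the concept, make it the witness. If all are near, make one of greatest height the witness. In both cases, $U$ consists of the other $k$.

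Suppose $h_0,\dots,h_5$ is a $U$-chain with witnesses $x_0,\dots,x_4$. An implied point cannot be the only point of disagreement with $M_l$. So each $x_l$ is negative for $h_l$ and positive for all later concepts. In particular, the concepts are distinct and so are the witnesses.

The concepts $h_2,\dots,h_5$ share the positive points $x_0,x_1$. They therefore lie in one group component, and we write $h_l=h_{g_l}$. By Lemma A.3(3), $g_2,\dots,g_5$ all lie on the unique track $\ell$ through $g_2$ that has $x_0$ as a step point.

For $l\in\{2,3\}$, the point $x_l$ is positive for $h_4$ and $h_5$. It is not an anchor, so by Lemma A.3(2) it is a step point of $\ell$. It is therefore near $g_l$, and the rule chose it by height. Hence every point of $U$ is near both $g_2$ and $g_3$.

By Lemma A.3(2), every point of $U$ is a step point or an anchor of $\ell$. There are at most $k-1$ anchors, so some $u$ in $U$ is a step point. Its height at $g_2$ is at most that of $x_2$. Since $h_3(x_2)=+1$, equation (1) gives $h_3(u)=+1$. But $u$ has label $-1$ in $U$, a contradiction.

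All chains thus have length at most $4$, and Lemma 3.3 applies.

**Part 2.** Take any $(m,k')$-witness rule with $k'<k$, and any $c$. Use the group component with this $m$ and with $r\ge(c+2)|\mathcal T|$. For $g\in G$, put $M_g=\{(x_j(g),-1):j\in[m]\}$. The rule's answer on $(h_g,M_g)$ is described by a type.

Some type $(i,J)$ is chosen on at least a $1/|\mathcal T|$ fraction of $G$. It is then chosen on at least $c+2$ elements of some track $\ell$ of type $(i,J)$. For all these elements, $U$ is the set of anchors of $\ell$, labeled $-1$.

Let $g$ precede $g'$ on $\ell$. By (1), $h_{g'}(x_i(g))=+1$. Suppose $h_{g'}(x_j(g))=+1$ for some $j\ne i$. Then $x_j(g)$ is near both $g$ and $g'$ and is not a step point of $\ell$. So it is an anchor, which is impossible because anchors are negative along $\ell$.

Thus $h_{g'}$ disagrees with $M_g$ exactly at $x_i(g)$. The chosen elements form a chain of length greater than $c$. Lemma 3.3 now rules out an $(m,c,k')$-resilient score.

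**Part 3.** By (1), the class contains arbitrarily long threshold patterns, so its Littlestone dimension is infinite.

Finite $1$-reduction dimension requires that the version spaces $\mathcal V(A)$ with $|A|\le1$ have only polynomially many distinct restrictions to any $n$ points. The spaces $\mathcal V(\{(z_S,+1)\})$ have $2^n$ distinct restrictions to $[n]$.

For the other two claims, consider the plane of order $p$, with $\nu=p^2+p+1$ points and as many lines. Given $\lambda$ lines, let $d(x)$ count those through $x$. Then $\sum_x d(x)=\lambda(p+1)$ and $\sum_x d(x)^2=\lambda(\lambda+p)$. By Cauchy–Schwarz, the lines cover at least $\nu\lambda/(\lambda+p)$ points. They are therefore unanimous on at most $1+\nu p/\lambda$ points.

Consequently, if the lines are partitioned into $R$ parts, the part containing a uniformly random line is unanimous on at most $1+Rp$ points in expectation. For this to reach $\nu/2$, we need

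$$R\ge p/2.\tag{2}$$

A $\frac12$-bracketing covers the class by sets of concepts, each unanimous on probability mass at least $1/2$. Under the uniform distribution on the plane, (2) shows that it needs at least $p/2$ sets. This is unbounded in $p$.

Finally, suppose there were certificates with parameters $(m,n)$. A window of $2m-1$ points partitions the lines by their labels on the window and their certificates on its subsets. The number of parts is bounded independently of $p$.

Fix a line and a sequence of $2m$ points. Call an entry *undecided* if the line's part, for the window of the other entries, is not unanimous on it. Undecided entries are distinct points, and $m$ of them would contradict the certificate property. By symmetry, a uniformly random window therefore decides at least half of the plane in expectation. Some fixed window does so on average over lines, which contradicts (2) for large $p$. ∎

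## B Proofs for Section 4

**Lemma B.1.** *On every realizable stream, Algorithm 1 makes at most $2c(1+\varepsilon T)$ mistakes. Each expert is awake on at most $a=1+2\log N/\varepsilon$ of the rounds on which the learner abstains.*

*Proof.* The total weight starts at no more than $1$ and grows by less than $\varepsilon$ per abstention. On each mistake of the learner, the mistaken experts have weight at least $1/2$. Weights never decrease, and each expert errs at most $c$ times. So $\mathrm{err}_{\rm mis}/2\le c(1+\varepsilon T)$.

On the $j$th abstention for which a given expert is awake, its weight $(1+\varepsilon)^{j-1}/N$ is below $1$. Since $\log(1+\varepsilon)\ge\varepsilon/2$, we get $j\le a$. ∎

Fix the target, and with it the guard relation. Draw $z_1,\dots,z_T$ independently from $\mathcal D$ in advance, and let the $i$th i.i.d. round use $z_i$. This does not change the law of the interaction. Put

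$$L=\lceil8\log T\rceil+1,\qquad Q=(Ls+1)\log T=O(s\log^2T).$$

A list of $L$ windows *protects* $x$ if at least $L/4$ of its entries guard $x$.

**Lemma B.2.** *Let $1\le b\le b'\le T$. With probability at least $1-1/T$, some list of $L$ windows with entries among $z_1,\dots,z_b$ protects $z_i$ for all but at most $Qb'/b$ indices $i\le b'$.*

*Proof.* We first show that some such list always protects all of $z_1,\dots,z_b$. Let $P$ be any distribution on these points. By coverage and symmetry, a window drawn from $P^s$ guards an independent draw from $P$ with probability at least $1/2$. By the minimax theorem, one distribution on windows guards each of $z_1,\dots,z_b$ with probability at least $1/2$.

Draw $L$ windows from it. By Hoeffding's inequality, a given point is unprotected with probability at most $e^{-L/8}<1/T$. So a list protecting all $b$ points exists.

Now generate $z_1,\dots,z_{b'}$ by drawing $b'$ items from $\mathcal D$ and ordering them uniformly at random. Condition on the items. At most $T^{Ls}$ lists can be formed from them, and each list determines its unprotected items independently of the order.

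If a list has more than $Qb'/b$ unprotected items, the first $b$ positions avoid them all with probability at most $e^{-Q}=T^{-Ls-1}$. By a union bound, with probability at least $1-1/T$ this happens for no list. In that event, the list from the first step has at most $Qb'/b$ unprotected items. ∎

### B.1 Proof of Theorem 4.2

The mistake bound is in Lemma B.1. For abstentions, suppose the event of Lemma B.2 holds, and consider the i.i.d. rounds that use $z_i$ with $b<i\le b'$. All entries of the windows have appeared before these rounds.

Let $H$ be the set of these rounds on which the point is protected and the learner abstains. By persistence and Lemma B.1, each window guards at most $qa$ rounds of $H$. Each round of $H$ is guarded by at least $L/4$ windows. Hence $|H|L/4\le Lqa$. In total, the learner abstains on at most $4qa+Qb'/b$ of the rounds considered.

If $Q\ge T$, the claimed abstention bound is trivial. Otherwise put

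$$b_1=\lceil T^{1/3}Q^{2/3}\rceil,\qquad b_2=\lceil T^{2/3}Q^{1/3}\rceil,$$

and apply the above to $(b_1,b_2)$ and $(b_2,T)$. With probability at least $1-2/T$, whatever the adversary does,

$$\mathrm{err}_{\rm abs}\le b_1+8qa+\frac{Qb_2}{b_1}+\frac{QT}{b_2}\le8qa+5T^{1/3}Q^{2/3}.$$

The failure event adds at most $2$ to the expectation.

For the combined bound we may assume $cq\log N<T$, since the error never exceeds $T$. Then $\varepsilon=\sqrt{q\log N/(cT)}$ is at most $1$ and gives the claim. ∎

### B.2 Proof of Theorem 4.3

**Experts.** There is one expert for each tuple in $[T]^k$. It sleeps until those rounds have passed. Let $U$ be the set of their labeled examples. On a later round $t$, it acts as follows.

1. If $V_{t-1}$ is unanimous on $x_t$, it outputs that label.
2. Otherwise, if $|U|=k$ and $f(U;V_{t-1})-f(U;(V_{t-1})_{x_t\to y})\ge1$ for some $y$, it outputs $-y$ for one such $y$.
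3. Otherwise it sleeps.

Once $U\subseteq S_t$, monotonicity makes $f(U;V_t)$ nonincreasing in $t$. Each mistake lowers it by at least $1$. So the expert makes at most $c$ mistakes.

**Coverage.** Let $s=2m-1$, and fix a witness rule supplied by robustness. Under $h$, say that $W$ guards $x$ if $x$ occurs in $W$, or if $x$ is the witness of some $m$-set consisting of $x$ and points of $W$, labeled by $h$.

In a sequence of $2m$ points, the unguarded entries are distinct points. If there were $m$ of them, their witness would be guarded. So at most $m-1$ entries are unguarded.

**Persistence.** Given $s$ rounds with window $W$, take the at most $\binom sk$ experts indexed by their subsequences of length $k$. Suppose $W$ guards a later point $x_t$. If $x_t$ occurs in $W$, then $V_{t-1}$ is unanimous on it.

Otherwise $x_t$ is the witness of a set $M$ whose other examples, including $U$, come from $W$. Apply robustness with $A=S_{t-1}$. Either the label $-y_t$ lowers the score by at least $1$, or $U$ is unrealizable in $(V_{t-1})_{x_t\to-y_t}$. Since $U\subseteq S_{t-1}$, the second case means that $V_{t-1}$ is unanimous on $x_t$. In both cases the expert for $U$ is awake.

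We have a $\big(2m-1,\binom{2m-1}{k},c,T^k\big)$-guard system. Apply Theorem 4.2. Its additive term is $O(\sqrt{mT\log T})$, which is absorbed because $\binom{2m}{k}\ge2m$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5.2

**Upper bound.** We may assume $k\le T$. Let $s=2k-1$, and say that $W$ guards $x$ if it infers $x$. A window infers its own entries, and enlarging a window preserves inference. Coverage follows as in Section B.2.

Use one expert for each tuple in $[T]^s$ and each possible transcript on $s$ points. After those rounds have passed, the expert considers the concepts having that transcript on their instances. It outputs a label when this set is nonempty and unanimous on $x_t$. After its first mistake it sleeps forever.

The expert with the target's transcript never errs, and it is awake on every later guarded point. So persistence holds with $q=1$, and $c=1$. There are at most $(2s)^s$ transcripts, so $\log N=O(k\log T)$. Theorem 4.2 gives both upper bounds.

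**The hard class.** Build a tree $\mathcal I$ of closed intervals with root $[0,1]$. The children of $[a,a+w]$ are

$$[a+w4^{-i},\,a+2w4^{-i}],\qquad i\ge1.$$

Distinct intervals are nested or disjoint, and they have distinct midpoints.

Let $r=\lfloor(k-1)/5\rfloor$ and $\mathcal X=[r]\times\mathcal I$. A vector $p\in[0,1]^r$ labels $(j,I)$ positive exactly when $p_j\in I$. Fix one vector for each resulting concept. Represent the concept by the function equal to $1$ on positive points and to $-|p_j-\operatorname{mid}(I)|$ on negative points.

Among $5r+1$ points, six lie in one copy $j$. If two of the six are positive, they are nested, and the smaller infers the larger. Otherwise, three negative intervals lie on the same side of $p_j$. Suppose they lie to the right, the other case being symmetric.

Let $I''$ be one of the three with the largest left endpoint. Name the other two so that $\operatorname{mid}(I)<\operatorname{mid}(I')$. Any $p'$ with the same transcript on $I,I'$ has $p'_j<\operatorname{mid}(I')$ and $p'_j\notin I'$. Hence $p'_j<\min I'\le\min I''$, and $I''$ is inferred. The inference dimension is at most $5r+1\le k$.

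**The adversary.** Let $B$ be the largest multiple of $4$ with $rB^2/4\le T$. Since $T\ge4r$, we have $B\ge\max\{4,\sqrt{T/r}\}$. In each copy, independently, choose a uniformly random path of depth $B$ that uses only the first $B$ children of each node. Let $p_j$ lie in the last interval of path $j$.

The stream starts with $B$ blocks of $rB/4$ rounds. In block $i$, the instances are independent and uniform on the $rB$ candidates for the $i$th steps of the paths. One uniformly random block consists of i.i.d. rounds, with $\mathcal D$ equal to its distribution. All other rounds are injected, and any leftover rounds repeat a fixed point. The choice of block is independent of the learner's view, so an abstention in any block has expected cost $1/B$.

Call a round *open* if, within its block:

- its point is new;
- no positive point has yet appeared in its copy;
- at least two candidates in its copy were unseen before this round.

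The first two conditions each fail with probability at most $1/4$. The expected number of earlier rounds of the block in the same copy is at most $B/4$. By Markov's inequality, the third condition fails with probability at most $B/(4(B-1))\le1/3$. So a round is open with probability at least $1/6$.

On an open round, given the learner's view, the next step of the path is uniform among the $u$ unseen candidates, where $2\le u\le B$. The label is positive with probability $1/u$, so either prediction errs with probability at least $1/B$. Every action therefore has expected cost at least $1/B$, and

$$\mathbb E[\mathrm{err}_T]\ge\frac{rB^2}{4}\cdot\frac1{6B}=\frac{rB}{24}=\Omega(\sqrt{kT}).$$

For each learner, some fixed choice of paths and block attains at least this average. ∎

### C.2 Proof of Theorem 5.4

Define guarding as in Section B.2, using the witnesses supplied by the certificate property. Coverage is unchanged.

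Use one expert for each tuple in $[T]^{k-1}$ and each certificate value $v$. After those rounds have passed, let $U$ be the set of their labeled examples. The expert outputs the common label if $V_{t-1}$ is unanimous on $x_t$. It also does so if $|U|=k-1$ and the set $\{h\in V_{t-1}:\sigma(h,U)=v\}$ is nonempty and unanimous on $x_t$. Otherwise it sleeps. A mistake empties this set, so the expert errs at most once.

Given a window, take the experts indexed by its subsequences of length $k-1$, each with the target's certificate value where this is defined. By the certificate property, one of them is awake on each later guarded point. This is a $\big(2m-1,\binom{2m-1}{k-1},1,nT^{k-1}\big)$-guard system, and Theorem 4.2 gives the bound. ∎
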